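\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pe}{\mathrel{{+}{=}}}

\begin{document}
\title{Optimal Gradient Coding with Quasi-Polynomial\\ Condition Number and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Abbe proved that $n$ workers, each holding $d$ of $k$ data subsets, can tolerate $s$ stragglers with linear messages $m$ times shorter than a gradient exactly when $d/k\ge (s+m)/n$. Their theorem assumes exact arithmetic, and the published bounds on the error amplification of optimal schemes are in general at least exponential in $r=s+m$. We prove that the whole region is achievable with worst-case amplification $r^{O(\log r)}$, in every gradient dimension that is divisible by $m$ and exceeds $r^{O(\log r)}$. The scheme is linear, uses no feedback, and gives up nothing in load, straggler tolerance or communication. It rests on real MDS array codes of length $N$ and any rate whose block size and worst-case condition number are both $N^{O(\log N)}$. We obtain these codes by writing a short branching program into their defining equations.
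\end{abstract}

\section{Introduction}
When a gradient is computed on a cluster, time is lost both in waiting for slow workers and in transmitting long vectors. Gradient coding \cite{Tandon} removes the first loss by storing the data redundantly. Ye and Abbe \cite{YA} showed that the same redundancy can also shorten the messages, and that linear schemes exist precisely when
\begin{equation}\label{eq:trade}
\frac dk\ge\frac{s+m}{n}.
\end{equation}
Here each of $n$ workers holds $d$ of the $k$ data subsets, any $s$ workers may straggle, and a message has $l/m$ coordinates when a gradient has $l$.

This characterization says nothing about rounding errors. The Vandermonde scheme of \cite{YA} already shows relative errors of up to $80\%$ at $n=23$, and the stable scheme of \cite[Theorem 2]{YA} obtains its guarantee by tolerating fewer stragglers. The source of the difficulty is that, at equality in \eqref{eq:trade}, exponentially many \emph{square} systems must be well conditioned at once. One can try to gain freedom by coding many coordinates jointly. However, the number of coordinates available is only $l$, so a code with an exponentially large block is of no use for gradients of subexponential dimension.

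In this paper we control the conditioning and the dimension together. With $r=s+m$, we show that every point of \eqref{eq:trade} is achievable with error amplification $r^{O(\log r)}$ as soon as $l\ge r^{O(\log r)}$. Thus only $O(\log^2 r)$ bits of precision are lost, whichever workers straggle.

The proof proceeds as follows. It suffices to build an MDS array code that can be decoded stably from every set $F$ of surviving nodes of the minimum size. We place many random scalar codes side by side. For each $F$ only a few of them are ill conditioned, and a small additional random part repairs these, provided that it is configured according to $F$. Since the code may not depend on $F$, we let a branching program choose the configuration and include its steps among the equations of the code. The program needs some equations that are present only when a given node is \emph{erased}. Because $|F|$ is fixed, the other nodes can supply such equations, one for each scalar code. This closes the construction if the program is much shorter than the number of scalar codes, so it cannot test them one by one. We therefore arrange $K^2$ scalar codes in $K$ tight clusters, and implement a two-stage search with about $K^{5/3}$ steps.

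Our result is an existence theorem with large constants, and we do not propose it as a practical scheme. We also do not know whether the two quasi-polynomial bounds can both be made polynomial.

\subsection{Related literature}
Jahani-Nezhad and Maddah-Ali \cite{JM} extended \eqref{eq:trade} to arbitrary data placements, again by polynomial interpolation. Kadhe et al.\ \cite{Kadhe} combined fractional repetition with a general linear code, which under divisibility conditions reduces the stability question to a code of length $r$. The binary schemes of \cite{CMH,OKB} are stable, but they have $m=1$ and unequal loads in general. Other schemes inform the workers about the stragglers before encoding \cite{RMG}, or recover the gradient only approximately \cite{MR}.

The closest worst-case guarantees come from coded matrix computation. The codes of Fahim and Cadambe \cite{FC} and of Ramamoorthy and Tang \cite{RT} have polynomial condition number for a constant number of erasures; the bound in \cite{RT} is about $N^{s+5.5}$ for length $N$ and $s$ erasures. Convolutional codes \cite{DRV} and erasure-robust frames \cite{FM} use more symbols than the MDS minimum. Gaussian matrices do not solve the problem: Shmalo \cite{Shmalo} proved that the worst square submatrix of a real $(2a-1)\times a$ Gaussian matrix has least singular value $4^{-a+o(a)}$. Balan and Wang \cite{BW} conjectured exponential decay for every real matrix of this shape. Their conjecture concerns block size one and is not affected by our results. We know of no earlier real MDS code of rate $1/2$ whose block size and condition number are both subexponential.

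Several of our tools are borrowed from complexity theory. That negated inputs can be simulated on inputs of fixed weight is Berkowitz's observation about slice functions \cite{Berk}, of which Section~\ref{sec:close} gives a linear-algebraic counterpart. Programs that work from every initial state are studied in catalytic and amortized computation \cite{BCKLS,Pot}. The rules for building them in Claim~\ref{cl:prog} are due to Ben-Or and Cleve \cite{BC} and to Cook and Mertz \cite{CM}, the latter in the form given by Goldreich \cite{Gold}.

\section{Problem formulation and main results}
The data subsets $D_1,\dots,D_k$ have partial gradients $g_1,\dots,g_k\in\R^l$, and the master wants their sum. Throughout, $1\le d\le k$, $0\le s<n$, $m\ge1$ and $m\mid l$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma(X):=\min_{\|z\|=1}\|Xz\|$. Logarithms are to base two.

\begin{definition}\label{def:ach}
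A triple $(d,s,m)$ is $\kappa$-achievable if there is a scheme with the following properties.
\begin{enumerate}
\item Every worker holds at most $d$ data subsets.
\item Worker $i$ sends $f_i=\sum_jE_{i,j}g_j$, where $E_{i,j}\in\R^{(l/m)\times l}$ is zero unless worker $i$ holds $D_j$.
\item For every $S\subseteq[n]$ of size $s$ there are matrices $R_{S,i}$ such that $\sum_{i\notin S}R_{S,i}f_i=\sum_jg_j$ for all gradients.
\item The amplification $\max_{S,i}\|R_{S,i}\|\cdot\max_{i,j}\|E_{i,j}\|$ is at most $\kappa$.
\end{enumerate}
\end{definition}
Without the last condition, this is achievability in the sense of \cite{YA}. The amplification accounts for the encoder as well as the decoder, so it is unchanged when all messages are rescaled by a common factor. Table~\ref{tb:nt} collects the notation used below.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|}
\hline
$r=s+m$ & number of workers that use each data subset\\ \hline
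$N,\ a,\ w$ & length, dimension and block size of an array code\\ \hline
$F$ & a set of $a$ surviving nodes, with indicator vector $x\in\{0,1\}^N$\\ \hline
$L,\ 2q$ & numbers of main and spare rows per node of a precode\\ \hline
$T,\ \cJ\times\Omega$ & length and state set of a program\\ \hline
\end{tabular}
\caption{Main notation}\label{tb:nt}
\end{table}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $r=s+m$, and let $l$ and $\kappa$ both be at least $(2r)^{C\log(2r)}$. Then $(d,s,m)$ is $\kappa$-achievable if and only if
$$
\frac dk\ge\frac{s+m}{n}.
$$
Moreover, every matrix inverted in forming the encoders and decoders has condition number at most $\kappa$.
\end{theorem}
Achievability is proved in Section~\ref{sec:scheme}. The converse is that of \cite{YA}, and is recalled in Appendix~\ref{ap:conv}.

\begin{remark}
The bounds do not depend on $n$ or $k$. Our scheme uses each data subset at $r$ workers. Hence, if each $f_i$ is perturbed by at most $\epsilon\sum_j\|E_{i,j}\|\|g_j\|$, as happens when it is rounded to relative precision $\epsilon$, then the decoded sum changes by at most $\epsilon\kappa r\sum_j\|g_j\|$.
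\end{remark}

The same proof gives a stable form of the result of \cite{JM} for stragglers.

\begin{corollary}\label{cor:het}
Fix any placement in which each data subset is held by at least $s+m$ workers. If $l,\kappa\ge(2n)^{C\log(2n)}$, then this placement admits a scheme satisfying conditions 2)--4) of Definition~\ref{def:ach}.
\end{corollary}

\subsection{Well-conditioned MDS array codes}
An \emph{$(N,a,w)$ code} is a matrix $M$ with row blocks $M_1,\dots,M_N\in\R^{w\times aw}$, one for each node. For $F\subseteq[N]$, let $M_F$ consist of the blocks indexed by $F$. We call the code \emph{$\kappa$-conditioned} if
$$
\|M\|\le1\quad\text{and}\quad\sigma(M_F)\ge1/\kappa\ \text{ whenever }|F|=a.
$$
These matrices $M_F$ are square, so such a code is exactly MDS.

\begin{theorem}\label{thm:mds}
There is an absolute constant $C'$ such that, for all $1\le a<N$ and all integers $w\ge N^{C'\log N}$, an $N^{C'\log N}$-conditioned $(N,a,w)$ code exists.
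\end{theorem}
Sections~\ref{sec:close} and~\ref{sec:pre} contain the proof.

\section{Coding scheme}\label{sec:scheme}
Here we derive the achievability part of Theorem~\ref{thm:main} from Theorem~\ref{thm:mds}. The reduction is a parity-check version of the schemes in \cite{YA,JM}, and its linear algebra is that of ramp secret sharing \cite{BM}.

Assume \eqref{eq:trade}, so that $r\le n$. Give $D_j$ to the workers
$$
\cA_j=\{(j-1)r+1,\dots,jr\}\pmod n.
$$
Each worker receives at most $\lceil kr/n\rceil\le d$ subsets. Cut the cycle of workers into arcs with lengths between $r$ and $\chi:=2r-1$, and let the color $c(i)\in[\chi]$ be the position of worker $i$ in its arc. Two workers of the same color are at distance at least $r$ in both directions. Thus $c$ is injective on each $\cA_j$.

Take a $\kappa_0$-conditioned $(\chi+m,r,l/m)$ code from Theorem~\ref{thm:mds}, and let $Q=\{\chi+1,\dots,\chi+m\}$. Define the encoders of $D_j$ by the square system
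\begin{equation}\label{eq:enc}
\sum_{i\in\cA_j}M_{c(i)}^\top E_{i,j}=M_Q^\top .
\end{equation}
Its matrix is $M_{c(\cA_j)}^\top$, so $\|E_{i,j}\|\le\kappa_0$.

Given the stragglers $S$, choose $S'\subseteq[\chi]$ of size $s$ containing $c(S)$. Since $|S'\cup Q|=r$, there is a matrix $\Phi$ with
$$
\Phi M_Q^\top=I_l,\qquad \Phi M_{S'}^\top=0,\qquad\|\Phi\|\le\kappa_0 .
$$
Put $R_{S,i}=\Phi M_{c(i)}^\top$. This matrix has norm at most $\kappa_0$ and vanishes for $i\in S$. By \eqref{eq:enc},
$$
\sum_{i\notin S}R_{S,i}f_i=\Phi\sum_{i=1}^nM_{c(i)}^\top f_i=\Phi M_Q^\top\sum_jg_j=\sum_jg_j .
$$
The amplification is at most $\kappa_0^2$, and the inverted matrices have condition number at most $\kappa_0$. As $\chi+m\le3r$, this proves achievability for a large enough $C$.

For Corollary~\ref{cor:het}, let $\cA_j$ be any $r$ of the workers holding $D_j$, and take $\chi=n$ and $c(i)=i$.

\section{Proof of Theorem~\ref{thm:mds}}\label{sec:close}
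Deleting nodes preserves $\kappa$-conditioning, so we may assume that $N$ is a power of two exceeding a large absolute constant. Direct sums also preserve it, and they add block sizes. Every integer $w\ge w_0^2$ is a nonnegative integer combination of $w_0$ and $w_0+1$. It is therefore enough to treat these two block sizes for some $w_0=N^{O(\log N)}$.

From now on $F$ is an $a$-subset of $[N]$ and $x$ is its indicator vector. Let $\cJ=\F_2^{\log N}$ and $q=N(N-1)$.

\subsection{Precodes and programs}
A precode has a little slack, which can be removed in $N$ different ways.

\begin{definition}
A precode with $L$ main rows is a matrix $H$ with $a(L+2q)+q$ columns and row blocks $H_1,\dots,H_N$. Each $H_j$ consists of $L$ main rows $H_j^{\rm main}$ and $2q$ spare rows $H_j^{\rm sp}$. Among the columns, and among the spare rows of each $H_j$, there are $N$ disjoint groups of size $N$, indexed by $\cJ$. For $i\in[N]$ and $\tau\in\cJ$, the square matrix $H[F,i,\tau]$ is defined as follows.
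\begin{enumerate}
\item If $i\in F$, take $H_F$ and delete all column groups except group $\tau$.
\item If $i\notin F$, append $H_i^{\rm sp}$ to $H_F$ and delete all row groups of $H_i^{\rm sp}$ except group $\tau$.
\end{enumerate}
\end{definition}

\begin{definition}
A program of length $T$ on a finite set is a sequence $(j_t,\pi_t^0,\pi_t^1)_{t=1}^T$, where $j_t\in[N]$ and $\pi_t^0,\pi_t^1$ are permutations of the set. On input $F$, step $t$ applies $\pi_t^{x_{j_t}}$. A program on $\cJ\times\Omega$ implements a $\cJ$-valued function $\tau$ if, on every input $F$, it maps every state $(\gamma,\omega)$ to $(\gamma+\tau(F),\omega)$.
\end{definition}

\begin{proposition}\label{prop:pre}
There are positive integers $L,T,\Lambda$ and a set $\Omega$, with $L,T,\Lambda,|\Omega|\le N^{O(\log N)}$, precodes $H$ and $H'$ with $L$ and $L+1$ main rows, and functions $\tau_1,\dots,\tau_N$ such that:
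\begin{enumerate}
\item $\|H\|\le\Lambda$ and $\sigma(H[F,i,\tau_i(F)])\ge1/\Lambda$ for all $F$ and $i$, and likewise for $H'$;
\item each $\tau_i$ is implemented by a program of length $T$ on $\cJ\times\Omega$;
\item $N^3T\le L$.
\end{enumerate}
\end{proposition}
This is proved in Section~\ref{sec:pre}. We now turn these objects into an $(NT\Lambda)^{O(1)}$-conditioned code of block size
$$
w_0=N(L+2q)|\Omega| .
$$

\subsection{The equations of the code}
Let $\cU=\R^{\cJ\times[N]\times\Omega}$, and let $\Pi_\gamma$ be the projection onto the coordinates with first index $\gamma$. Step $t$ of the program for $\tau_i$ reads some node $j(i,t)$. Its two permutations act on $\cU$, leaving the middle index fixed, as matrices $P^0_{i,t}$ and $P^1_{i,t}$.

The unknowns are divided into $N$ units. Unit $i$ consists of vectors $u_{i,0},\dots,u_{i,T}\in\cU$ and an input vector $z_i$ for the direct sum of $|\Omega|$ copies of $H$. We keep the letter $H$ for this direct sum. Let $v_i\in\cU$ be the part of $z_i$ in the column groups, and let $\iota$ embed $\cU$ as the row groups of $H_i^{\rm sp}$. Put
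$$
\beta=\frac1{8NT\Lambda^2}.
$$

We introduce linear forms in the unknowns, each with a label. A form labeled $j$ is \emph{active} when $j\in F$, a form labeled $\neg j$ is active when $j\notin F$, and a permanent form is always active. The forms of unit $i$ are the coordinates of the following vectors, where a projection contributes only the coordinates that it retains.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|c|}
\hline
Type & Forms & Label\\ \hline
1 & $H_jz_i$, for $j\ne i$ & $j$\\ \hline
2 & $H_i^{\rm main}z_i$ & $i$\\ \hline
3 & $H_i^{\rm sp}z_i+\beta\iota u_{i,T}$ \ and \ $\Pi_0(u_{i,0}-\beta v_i)$ & permanent\\ \hline
4 & $(I-\Pi_0)(u_{i,0}-\beta v_i)$ \ and \ $(I-\Pi_0)u_{i,T}$ & $i$\\ \hline
5 & $u_{i,t}-P^1_{i,t}u_{i,t-1}$, for $t\in[T]$ & $j(i,t)$\\ \hline
6 & $u_{i,t}-P^0_{i,t}u_{i,t-1}$, for $t\in[T]$ & $\neg j(i,t)$\\ \hline
\end{tabular}
\end{center}
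Whether or not $i\in F$, unit $i$ has
$$
\big(a(L+2q)+2q+N+TN^2\big)|\Omega|
$$
active forms. Since $q+N=N^2$, this equals its number of unknowns.

Next we remove the negated labels. At most $NT\cdot N^2|\Omega|\le L|\Omega|$ forms have label $\neg j$. Pair each of them with a different type-2 form of unit $j$, and \emph{replace the pair by its sum, declared permanent}. Exactly one member of each pair was active for any $F$, so the active system is still square.

Now only permanent forms and labels $j\in[N]$ remain. Before the pairing, types 1, 2 and 4 contained $w_0$ forms labeled $j$. The pairing consumed as many of these as there are type-5 forms labeled $j$. Hence exactly $w_0$ forms now carry each label $j$.

\subsection{Stability of the active system}
\begin{claim}\label{cl:est}
Fix $F$. If the vector of all active forms has norm at most $1$, then the vector of all unknowns has norm $O(\beta^{-4})$.
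\end{claim}
\begin{proof}
Let $Z_0=\max_{i\notin F}\|z_i\|$ and $Z_1=\max_{i\in F}\|z_i\|$. Consider a step that reads $j=j(i,t)$. If $j\in F$, its type-5 forms are active. If $j\notin F$, its type-6 forms differ from permanent forms by coordinates of $H_j^{\rm main}z_j$. In both cases
$$
\|u_{i,t}-P^{x_j}_{i,t}u_{i,t-1}\|\le1+\Lambda Z_0 .
$$
Put $e=T(1+\Lambda Z_0)$, and write $\tau=\tau_i(F)$ when discussing unit $i$. The steps are isometries, and their product exchanges the ranges of $\Pi_0$ and $\Pi_\tau$. Therefore
\begin{align}
\|u_{i,t}\|&\le\|u_{i,t'}\|+e\quad\text{for all }t,t',\label{eq:c1}\\
\|\Pi_\tau u_{i,T}\|&\le\|\Pi_0u_{i,0}\|+e,\label{eq:c2}\\
\|(I-\Pi_\tau)u_{i,0}\|&\le\|(I-\Pi_0)u_{i,T}\|+e.\label{eq:c3}
\end{align}

\emph{Units $i\notin F$.} The vector $H[F,i,\tau]z_i$ differs from a vector of active forms of types 1 and 3 by $\beta\Pi_\tau u_{i,T}$. Type 3 also gives $\|\Pi_0u_{i,0}\|\le1+\beta Z_0$. By \eqref{eq:c2} and Proposition~\ref{prop:pre},
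$$
Z_0\le\Lambda\big(1+\beta(1+\beta Z_0+e)\big)\le\Lambda(1+2\beta T)+2\beta T\Lambda^2Z_0\le2\Lambda+Z_0/2 .
$$
Thus $Z_0\le4\Lambda$ and $e\le5T\Lambda^2\le\beta^{-1}$. Type 3 now gives $\|u_{i,T}\|\le(1+4\Lambda^2)/\beta\le\beta^{-2}$. By \eqref{eq:c1}, $\|u_{i,t}\|\le2\beta^{-2}$ for all $t$.

\emph{Units $i\in F$.} Types 3 and 4 give $\|u_{i,0}-\beta v_i\|\le1$. Together with \eqref{eq:c1} and the previous case, this shows that every $u_{i,t}$, in every unit, has norm at most
$$
U:=\beta Z_1+2\beta^{-2}.
$$
For $i\in F$, type 4 and \eqref{eq:c3} give
\begin{equation}\label{eq:del}
\|(I-\Pi_\tau)v_i\|\le(2+e)/\beta\le3\beta^{-2}.
\end{equation}
The vector $H_Fz_i$ differs from a vector of active forms by $\beta\iota u_{i,T}$ and by the type-6 forms labeled $\neg i$. The latter make up at most $NT$ vectors of norm at most $2U$. So $\|H_Fz_i\|\le1+3NTU$.

The coordinates in \eqref{eq:del} are exactly those whose columns are deleted in $H[F,i,\tau]$. Applying Proposition~\ref{prop:pre} to the remaining coordinates of $z_i$, we get
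$$
Z_1\le3\beta^{-2}+\Lambda\big(1+3NTU+3\Lambda\beta^{-2}\big)\le\tfrac38Z_1+O(\beta^{-3}).
$$
Hence $Z_1=O(\beta^{-3})$ and $U=O(\beta^{-2})$. The unknowns consist of $N(T+2)\le\beta^{-1}$ vectors, and the claim follows.
\end{proof}

By Claim~\ref{cl:est}, the square active system is invertible. The permanent forms are therefore independent, and their common kernel $V$ has dimension $aw_0$. Let $M_j$ be the matrix, in an orthonormal basis of $V$, of the forms labeled $j$. The claim gives $\sigma(M_F)^{-1}=O(\beta^{-4})$ for every $F$, and the table gives $\|M\|=O(NT\Lambda)$. Dividing $M$ by its norm yields the required $(N,a,w_0)$ code.

For block size $w_0+1$, replace a single copy of $H$ in unit 1 by $H'$. This adds $a$ unknowns and one form with each label $j$, and it changes none of the estimates. Theorem~\ref{thm:mds} follows.

\section{Choice of the precode}\label{sec:pre}
This section proves Proposition~\ref{prop:pre}. Probabilities of the form $1-o(1)$ refer to $N\to\infty$, uniformly in $a$.

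\subsection{Tools and parameters}
We use the following standard estimate, proved in Appendix~\ref{ap:gauss}.

\begin{claim}\label{cl:gauss}
Let $X$ be a $p\times p'$ matrix, $p\ge p'$, whose entries are independent normal variables with variance one and arbitrary means. Then $\Pr(\sigma(X)<\epsilon/\sqrt{p'})\le p'\epsilon^{p-p'+1}$.
\end{claim}

Let $X$ be a square matrix of order at most $N^{10}$, and let $\theta\in[2^{-5N},1/2]$ be a power of two. The \emph{$\theta$-test} rounds the entries of $X$ to multiples of $2^{-10N}$, obtaining $\tilde X$, and accepts if $\tilde X^\top\tilde X-(3\theta/2)^2I$ is positive definite. Since $\|X-\tilde X\|\le\theta/4$, it accepts when $\sigma(X)\ge2\theta$ and rejects when $\sigma(X)<\theta$.

By Sylvester's criterion, the test only needs the signs of the leading principal minors. Integer matrix products and determinants are in $\mathrm{NC}^2$: on inputs of $b$ bits, their output bits have fan-in-two Boolean circuits of depth $O(\log^2b)$ \cite{Cook}. Such a circuit unfolds into a formula of the same depth. So, for entries of size $2^{O(N)}$, the test is a formula of depth $O(\log^2N)$ in the bits of $\tilde X$. We write all formulas with XOR, AND and constants.

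The construction depends on a parameter $K$. For any $K\le2^N$, every formula used below has depth at most $\Delta=\lceil C_0\log^2N\rceil$, where $C_0$ is an absolute constant that does not depend on $K$. We may therefore set
\begin{equation}\label{eq:par}
\Gamma=4^{\Delta+1},\qquad h=N^5\Gamma^3,\qquad K=h^3,\qquad L=K^2,\qquad\Lambda=K^{14}.
\end{equation}
These are powers of two of size $N^{O(\log N)}$, and indeed $K\le2^N$ for large $N$. Let $\F$ be the field with $h^2$ elements, let $\cH\subset\F$ be an additive subgroup of size $h$, and let $\cK=\cH^3$. Thus $\cK$ is a group of size $K$.

Finally, we need sets $Y_1,\dots,Y_{N^4}\subseteq\cK$ such that, whenever $t\in\cB\subseteq\cK$ and $|\cB|\le N$, some $Y_y$ meets $\cB$ exactly in $t$. This is a superimposed code \cite{KS}. Random sets of density $1/N$ have this property with positive probability, because each of the $2^{O(N^2)}$ pairs $(\cB,t)$ fails with probability at most $(1-\frac1{3N})^{N^4}$. Consequently,
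\begin{equation}\label{eq:list}
|\cB|\le N\quad\Longrightarrow\quad\cB\subseteq\Big\{\sum_{t\in\cB\cap Y_y}t:\ y\in[N^4]\Big\}.
\end{equation}

\subsection{Clusters of scalar codes}
For $t,u\in\cK$, let $A^t$ and $B^u$ be independent standard Gaussian $N\times a$ matrices, and put
$$
A^{t,u}=A^t+K^{-3}B^u .
$$
Let $\cB(F)$ be the set of $t$ for which the $K^{-2}$-test rejects $A^t_F$. Let $\cB(F,t)$ be the set of $u$ for which the $K^{-5}$-test rejects $A_F^{t,u}$.

By Claim~\ref{cl:gauss}, each $t$ lies in $\cB(F)$ with probability at most $2N^2K^{-2}$, independently of the others. Conditionally on $A^t$, the same holds for the events $u\in\cB(F,t)$, as we see by applying the claim to $K^3A_F^t+B_F^u$. Hence each of these sets has more than $N$ elements with probability at most $(2N^2/K)^N\le K^{-N/2}$. There are at most $2^N(K+1)$ such sets. Also, with probability $1-o(1)$, all the $2^{O(N)}$ Gaussian entries are at most $N$ in absolute value. Fix a realization with this entry bound in which all the sets have size at most $N$.

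For $y,y'\in[N^4]$, define
\begin{equation}\label{eq:tu}
t_y(F)=\sum_{t\in\cB(F)\cap Y_y}t,\qquad u_{y,y'}(F)=\sum_{u\in\cB(F,t_y(F))\cap Y_{y'}}u .
\end{equation}
Let $\cL(F)$ consist of the at most $N^8$ pairs $(t_y(F),u_{y,y'}(F))$ and one extra index $*$. Then
\begin{equation}\label{eq:good}
\sigma(A_F^{t,u})\ge K^{-5}\quad\text{for all }(t,u)\notin\cL(F).
\end{equation}
Indeed, if $t\notin\cB(F)$, then $\sigma(A_F^{t,u})\ge K^{-2}-N^2K^{-3}\ge K^{-5}$. A pair with $\sigma(A_F^{t,u})<K^{-5}$ therefore has $t\in\cB(F)$ and $u\in\cB(F,t)$. Applying \eqref{eq:list} twice shows that it lies in $\cL(F)$.

\subsection{Repairing the listed codes}
Put $A^*=0$. The precode $H'$ has, for each index $c\in\cK^2\cup\{*\}$, one main row at every node and $a$ columns. Its other $(2a+1)q$ columns contain the column groups. Let $A$ be the matrix of this shape that equals $A^c$ on the rows and columns of index $c$, for each $c$, and is zero elsewhere. Set
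$$
H'=K^{13}A+G,
$$
where $G$ is a new standard Gaussian matrix. We obtain $H$ by deleting the rows and columns of index $*$.

The \emph{core} of $H[F,i,\tau]$ or $H'[F,i,\tau]$ is what remains after deleting the rows and columns of all indices outside $\cL(F)$. It is square, of order at most $N^{10}$. Note that $\cL(F)$ does not depend on $G$.

\begin{claim}\label{cl:core}
With probability $1-o(1)$, all entries of $G$ are at most $N$ in absolute value, and for every $(F,i)$ there is a $\tau$ for which both cores have $\sigma\ge N^{-15}$.
\end{claim}
\begin{proof}
The entry bound follows from the Gaussian tail. Fix $(F,i)$, and transpose the cores if $i\notin F$. Up to the order of its columns, each core is then $[X\ \ G_\tau]$. Here $X$ does not depend on $\tau$ and has $N$ more rows than columns, while $G_\tau$ is a standard Gaussian matrix with $N$ columns. The entries used by different groups $\tau$ are independent of each other and of both matrices $X$.

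By Claim~\ref{cl:gauss} with $\epsilon=1/16$, both matrices $X$ satisfy $\sigma(X)\ge1/(16N^5)$, except with probability $2N^{10}16^{-N}$. Condition on two such matrices. Projecting $G_\tau$ onto the orthogonal complement of the range of $X$ gives an $N\times N$ standard Gaussian matrix. By Claim~\ref{cl:gauss}, it has $\sigma\ge1/(32N^2)$ except with probability $1/32$. So, except with probability $16^{-N}$, some $\tau$ has this property for both cores. These failure probabilities sum to $o(1)$ over the at most $N2^N$ pairs $(F,i)$.

For such a $\tau$, suppose that $\|Xz+G_\tau z'\|\le1$. Projecting gives $\|z'\|\le32N^2$. The entry bound gives $\|G_\tau\|\le N^7$, and so $\|z\|\le16N^5(1+32N^9)$. Thus $\|z\|+\|z'\|\le N^{15}$.
\end{proof}

Fix such a $G$. Let $\tau_i(F)$ be the first $\tau$ for which the $(N^{-15}/2)$-test accepts both cores. These cores have $\sigma\ge N^{-15}/2\ge1/K$.

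We can now verify part 1) of Proposition~\ref{prop:pre}. Both dimensions of $G$ are at most $2NL$, so $\|G\|\le K^3$ and $\|H\|\le\|H'\|\le2N^2K^{13}+K^3\le\Lambda$. Let $X$ be $H[F,i,\tau_i(F)]$ or $H'[F,i,\tau_i(F)]$, and suppose that $\|Xz\|\le1$. Split $z$ into its part $z''$ in the core and the rest $z'$. By \eqref{eq:good}, the rows outside the core give the first inequality below, and the rows of the core give the second:
$$
K^8\|z'\|\le1+K^3\|z\|,\qquad K^{-1}\|z''\|\le1+K^3\|z'\| .
$$
Hence $\|z\|\le K+2K^4\|z'\|\le K+1+2\|z\|/K$. This gives $\|z\|\le\Lambda$, as required.

\subsection{Short programs for the functions $\tau_i$}
Our programs act on tuples of registers with values in $\F$. A permutation that does not depend on $F$ can be absorbed into an adjacent step, so we do not count it in the length.

Say that a function $f(F,v)$ has \emph{cost} $T_0$ if a program of length at most $T_0$ does the following from every initial state. It adds $f(F,v)$ to an output register, where $v$ is the initial content of some designated other registers, and it returns every register except the output to its initial content. The argument $v$ may be absent. The cost of a vector-valued function is the sum of the costs of its coordinates.

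\begin{claim}[\cite{BC,CM,Gold}]\label{cl:prog}
The following hold over any finite field $\F$ of characteristic two.
\begin{enumerate}
\item A function of $v$ alone has cost $0$, and $x_j$ has cost $1$. Costs add under linear combinations, with no new registers.
\item A formula of depth $\Delta$ in $+$ and $\times$ whose leaves have cost $T_0$ has cost $4^{\Delta+1}T_0$, with three new registers.
\item Let $f(F,v)$ have cost $T_0$ and be, for each $F$, a polynomial of degree at most $D\le|\F|-2$ in $v\in\F^b$. If $\varphi(F)\in\F^b$ has cost $T_1$, then $f(F,\varphi(F))$ has cost $(D+1)(T_0+2T_1)$, with $b$ new registers.
\end{enumerate}
\end{claim}
A proof is included in Appendix~\ref{ap:prog}. The point of rule 3) is that $T_0$ and $T_1$ are added rather than multiplied. We also use that every function $\cH^b\to\F$ is the restriction of a polynomial of degree at most $bh$. We compute $\tau_i$ in four stages.

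\emph{Stage 1: the clusters.} The indicator of $t\in\cB(F)$ is a formula in $x$ that selects the rows in $F$ and runs the test. It has cost $\Gamma$. By \eqref{eq:tu}, each coordinate of $t_y(F)$ is a linear combination of at most $K$ such indicators. So $t_y$ has cost $3K\Gamma$.

\emph{Stage 2: the codes in a cluster.} For fixed $u$, the indicator of $u\in\cB(F,t)$ is a formula in $x$ and the bits of the rounded matrix $A^{t,u}$. Regard each of these bits as a function of $t\in\cH^3$, and extend it to a polynomial of degree at most $3h$ in $v\in\F^3$. The formula becomes a polynomial in $v$ of degree at most $3h2^\Delta\le3h\Gamma\le|\F|-2$, and it has cost $\Gamma$. The linear combination over $u\in Y_{y'}$ in \eqref{eq:tu} obeys the same degree bound and has cost $K\Gamma$ per coordinate. Substituting $v=t_y(F)$ by rule 3), we find that $u_{y,y'}$ has cost $O(hK\Gamma^2)$.

\emph{Stage 3: the matrix entries.} Any bit determined by two of the pairs $(t_y,u_{y,y'})$ is a function on $\cH^{12}$. By rules 1) and 3), it has cost $O(h^2K\Gamma^2)$. This covers the bit that says whether two of the pairs coincide. It also covers every bit of every rounded entry of $H'$ that survives the deletion of the indices outside $\cL(F)$, since such an entry involves at most two listed pairs. There are $N^{O(1)}$ of these bits.

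\emph{Stage 4: the choice of $\tau$.} From these bits and $x$, a circuit of depth $O(\log N)$ assembles the rounded cores for all $\tau\in\cJ$. It discards repeated indices and unused rows and columns, and pads with an identity matrix to a fixed order, which does not affect the test. We run the tests in parallel and take the first accepted $\tau$. Each bit of $\tau_i(F)$ is thus a formula of depth $O(\log^2N)$ in $x$ and the bits of Stage 3.

Identify $\cJ$ with an additive subgroup of $\F$. Then $\tau_i(F)$ is a linear combination of its $\log N$ bits, so it has cost
$$
T=O(h^2K\Gamma^3\log N)=O\Big(\frac{L\log N}{N^5}\Big),
$$
where we used \eqref{eq:par}. Hence $N^3T\le L$ for large $N$.

Pad the $N$ programs to the same length and the same $O(1)$ registers. Their state set is an $\F_2$-vector space of size $h^{O(1)}$, which contains $\cJ$ inside the output register. Taking $\Omega$ to be a complementary subspace completes the proof of Proposition~\ref{prop:pre}.

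\appendices
\section{Converse proof of Theorem~\ref{thm:main}}\label{ap:conv}
The argument is from \cite{YA}. Condition 3) of Definition~\ref{def:ach} says that $\sum_{i\notin S}R_{S,i}E_{i,j}=I_l$ for all $S$ and $j$. If fewer than $s+m$ workers held $D_j$, some $S$ would leave at most $m-1$ nonzero terms in this sum. Each term has rank at most $l/m$, which is impossible. Counting the stored subsets now gives $nd\ge k(s+m)$.

\section{Proof of Claim~\ref{cl:gauss}}\label{ap:gauss}
We use the familiar column-distance argument; see, e.g., \cite{RV}. A unit vector in $\R^{p'}$ has a coordinate of absolute value at least $1/\sqrt{p'}$. So if $\sigma(X)<\epsilon/\sqrt{p'}$, some column lies within distance $\epsilon$ of the span of the others. Condition on the other columns, and choose $p-p'+1$ orthonormal vectors orthogonal to them. The inner products of the remaining column with these vectors are independent normal variables of variance one. Each lies in $(-\epsilon,\epsilon)$ with probability at most $\epsilon$. A union bound over the columns finishes the proof.

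\section{Proof of Claim~\ref{cl:prog}}\label{ap:prog}
1) The first two statements are immediate. To add $cf$ with $c\ne0$, divide the output register by $c$, add $f$, and multiply by $c$. To add a sum, run the programs in turn on the same auxiliary registers.

2) Let $\rho_1$ be the output register, and let $\rho_0,\rho_2,\rho_3$ be new registers. We show by induction that, for a subformula $f$ of depth $\delta$ and distinct $b,c\in\{1,2,3\}$, the operation $\rho_b\pe\rho_cf$ takes at most $2\cdot4^\delta T_0$ steps and leaves all other registers unchanged. For a leaf $f$, use
$$
\rho_b\pe\rho_c\rho_0;\quad\rho_0\pe f;\quad\rho_b\pe\rho_c\rho_0;\quad\rho_0\pe f .
$$
For a sum, concatenate the two programs. For a product $ff'$, let $e$ be the third index in $\{1,2,3\}$ and use
$$
\rho_e\pe\rho_cf;\quad\rho_b\pe\rho_ef';\quad\rho_e\pe\rho_cf;\quad\rho_b\pe\rho_ef' .
$$
In characteristic two, these sequences have the required effect. For the whole formula $f$, the sequence $\rho_1\pe\rho_2f$; $\rho_2\pe1$; $\rho_1\pe\rho_2f$; $\rho_2\pe1$ then adds $f$ to $\rho_1$.

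3) Let $v$ be the unknown initial content of the $b$ new registers. Choose distinct nonzero $\xi_0,\dots,\xi_D\in\F$. The function $\xi\mapsto f(F,\xi v+\varphi(F))$ is a polynomial of degree at most $D$. By interpolation at zero,
$$
f(F,\varphi(F))=\sum_{e=0}^Dc_e\,f(F,\xi_ev+\varphi(F)),
$$
where the coefficients $c_e$ depend only on the chosen points. For each $e$, multiply the $b$ registers by $\xi_e$ and add $\varphi(F)$ to them. Add $c_ef$ to the output. Then add $\varphi(F)$ again and divide by $\xi_e$, which restores $v$. Each of these $D+1$ rounds takes $T_0+2T_1$ steps.

\end{document}
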